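# Tournaments Instead of Traces: Minimax Rates for Off-Policy Reward-Rate Estimation under Linear Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Emphatic methods for average-reward off-policy learning correct the state distribution with products of importance sampling ratios, which require consecutive data and have high variance. We replace these products with *tournament replay*, which reads a random number of transitions and keeps the one that ranks highest under a running score.

Suppose the transitions are independent draws from the behavior policy's stationary distribution, the ratios are bounded, and the differential value function is linear in features of diameter one with weight norm at most $B$. With no assumption on state coverage or mixing, the minimax error for the reward rate is $(1+o(1))B\kappa/\log n$, where $\kappa$ is the Kullback–Leibler divergence between the policies. If the target chain contracts in total variation, the minimax error is $n^{-\zeta+o(1)}$, and we give $\zeta$ for every finitely supported law of the ratio and every contraction factor. One parameter-free, single-pass estimator attains both rates, independently of the numbers of states and features. Whole trajectories do not improve these rates, and under contraction every estimator that ignores the features is polynomially slower. Finally, on finite irreducible problems with nondegenerate features, large enough tournaments make differential temporal-difference learning converge almost surely.

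## 1 Introduction

An agent in a continuing task often needs to predict the long-run reward of a *target policy* from data generated by a different *behavior policy*. Differential temporal-difference (TD) learning (Wan, Naik, & Sutton, 2021) corrects the action probabilities with importance sampling ratios, but it leaves the state distribution uncorrected. With linear function approximation, it can diverge (Zhang, Wan, Sutton, & Whiteson, 2021).

One family of remedies reweights updates with products of ratios (Sutton, Mahmood, & White, 2016; Hallak et al., 2016). He, Wan, and Mahmood (2022) brought this emphatic approach to the average-reward setting, and He et al. (2023) developed the resulting trace further. Their average emphatic trace is asymptotically correct in expectation. However, they found its variance prohibitive, noted that it is awkward to use with a buffer of transitions, and left convergence and bias open. Hu and Wager (2023) showed that truncated products are minimax optimal when the state is hidden. Their error is $n^{-1/(2+t_0\log C)}$ for mixing time $t_0$ and ratios at most $C$. They also observed that fully observed models permit faster rates, a direction pursued by Mehrabi and Wager (2024) under conditions on nuisance estimators.

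A second family uses single transitions and pays for this with assumptions. Gradient and least-squares TD guarantees depend on the inverse of the TD matrix (Zhang et al., 2021; Amortila et al., 2026). Density-ratio methods need a model of the state distribution ratio (Liu et al., 2018; Uehara, Huang, & Jiang, 2020; van der Laan & Kallus, 2026). Guarantees based on value realizability alone involve pushforward, aggregated, or feature-based coverage coefficients (Xie & Jiang, 2021; Jia et al., 2024; Li & Jiang, 2026). Emphatic traces need none of these conditions. We ask whether single transitions and good value features can also do without them, and at what rate.

We make three contributions. Firstly, we prove lower bounds for reward-rate estimation with realizable features, for every nondegenerate, finitely supported law of the ratio (Theorem 1). Secondly, we introduce tournament replay and show that it matches them from independent transitions (Theorem 2). The match includes the leading constant when no mixing is assumed, and the exponent when the target chain contracts. In the setting of Hu and Wager, realizable features improve the exponent

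$$\text{from}\quad \frac{1}{2+t_0\log C}\quad\text{to}\quad\min\Big\{\frac12,\ \frac{1}{1+t_0\log C}\Big\},$$

without any product of ratios. Finally, we show that tournaments of a sufficiently large, problem-dependent size make differential TD converge on finite irreducible problems with nondegenerate features. The bias of the limiting reward rate is at most the approximation error of the features (Theorem 3).

## 2 Background

### Problem formulation

Consider a finite MDP with random rewards in $[0,1]$, a target policy $\pi$, and a behavior policy $\mu$ that supports every action of $\pi$. Let $P_\pi$ and $P_\mu$ be their transition matrices, and let $d_\mu$ be a stationary distribution of $P_\mu$. We assume $P_\pi$ is unichain, with stationary distribution $d_\pi$. The reward rate $r(\pi)$ and the differential value function $v_\pi$ then satisfy

$$r_\pi=r(\pi)e+(I-P_\pi)v_\pi, \tag{1}$$

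where $r_\pi$ is the vector of expected rewards and $e$ is the all-ones vector.

The features $\phi(s)\in\mathbb R^d$ are the rows of $\Phi$, scaled so that $\|\phi(s)-\phi(s')\|\le1$ in Euclidean norm. A *transition* $(S,A,R,S')$ has $S\sim d_\mu$ and $A\sim\mu(\cdot|S)$. The agent observes only

$$\phi(S),\qquad \rho=\frac{\pi(A|S)}{\mu(A|S)},\qquad R,\qquad \phi(S').$$

Unless stated otherwise, it receives $n$ independent transitions. We write $\mathrm{sp}(g)=\max g-\min g$ and treat distributions over states as row vectors.

### Ratios and mixing

Let $\nu$ be a finitely supported law on $[0,C]$ with mean one, other than the point mass at one. Let $\rho_*$ be its nonincreasing quantile function on $(0,1)$, and define

$$L(x)=\int_0^x\rho_*(y)\,dy,\qquad \kappa=\int_0^1\rho_*(y)\log\rho_*(y)\,dy>0 .$$

**Assumption 1.** For every state $s$ and every function $\chi$ from actions to $[0,1]$,
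$$\mathbb E_\mu[\rho\,\chi(A)\mid s]\le L\big(\mathbb E_\mu[\chi(A)\mid s]\big).$$

This condition concerns the two policies only, and it implies $\rho\le C$. It holds when $\rho$ has law $\nu$ at every state, in which case $\kappa$ is the Kullback–Leibler divergence of $\pi(\cdot|s)$ from $\mu(\cdot|s)$. Any pair of policies with $\rho\le C$ satisfies it with $\nu$ supported on $\{0,C\}$.

Some results also use the mixing condition of Hu and Wager (2023), whose mixing time is $t_0=1/\log(1/\gamma)$.

**Assumption 2.** For some $\gamma\in(0,1)$, any two rows of $P_\pi$ are within $\gamma$ in total variation.

Let $y_\gamma$ solve $L(y_\gamma)=\gamma$. Our exponent $\zeta$ is defined by

$$\Psi(t)=\int_0^{y_\gamma}\rho_*(y)^t\,dy,\qquad p=\max\{t\in[1,2]:\Psi(t)\le1\},\qquad \zeta=1-\frac1p. \tag{2}$$

Since $\Psi$ is convex and $\Psi(1)=\gamma<1$, we have $0<\zeta\le1/2$ and $\Psi\le1$ on $[1,p]$.

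For $\nu$ supported on $\{0,C\}$, $\Psi(t)=\gamma C^{t-1}$, which gives the exponent in Section 1. For the policies in the two-state example of He et al. (2022), $\rho$ equals $3/2$ with probability $0.4$ and $2/3$ otherwise. There, $\zeta=1/2$ exactly when $\gamma\le3/4$.

Let $\mathcal P(\nu,B)$ be the class of problems that satisfy Assumption 1 and have $\mathrm{sp}(v_\pi-\Phi\theta)=0$ for some $\|\theta\|\le B$. Let $\mathcal P(\nu,\gamma,B)$ be the subclass that also satisfies Assumption 2. Neither class restricts the number of states, the number of features, or the size of $d_\pi/d_\mu$.

## 3 Limits of off-policy reward-rate estimation

Even when the policies are close at every state, an environment can remember recent actions and lead the target policy to states that the behavior policy rarely visits. The rewards at those states affect $r(\pi)$ but are absent from the data. An estimator that ignores the features faces a further difficulty, because it cannot tell when such a state has been reached.

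The following theorem quantifies both effects and is proved in Appendix A. The *error* of an estimator $\hat R$ is $\mathbb E|\hat R-r(\pi)|$.

**Theorem 1.** *Fix $\nu$, $\gamma\in(0,1)$, and $B>0$.*

*(a) Every estimator has worst-case error at least $(1-o(1))B\kappa/\log n$ over $\mathcal P(\nu,B)$.*

*(b) Every estimator has worst-case error at least $n^{-\zeta-o(1)}$ over $\mathcal P(\nu,\gamma,B)$.*

*(c) There is $\zeta'<\zeta$ such that every estimator using only the actions, ratios, and rewards of a stationary trajectory of length $n$ has worst-case error at least $n^{-\zeta'-o(1)}$ over $\mathcal P(\nu,\gamma,B)$.*

*Parts (a) and (b) hold with a single feature. They hold for independent transitions and for a stationary trajectory, even if the estimator sees the states and knows the transition function.*

Part (c) covers averages of rewards weighted by any trace of ratios, whether full, averaged, decayed, or truncated. It does not cover differential emphatic TD, which uses the features in its TD error. That algorithm is subject to (a) and (b).

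## 4 Average-reward tournament replay

### Balancing features instead of distributions

The average emphatic trace aims for a state weighting $m$ with $mP_\pi=m$. For the reward rate, a weaker condition suffices. By (1), every distribution $m$ and every $\theta$ satisfy

$$m r_\pi+m(P_\pi-I)\Phi\theta=r(\pi)+m(I-P_\pi)(v_\pi-\Phi\theta), \tag{3}$$

and the last term is at most $\mathrm{sp}(v_\pi-\Phi\theta)$ in absolute value. So we only need the balance condition $m(P_\pi-I)\Phi\approx0$, which also underlies minimax weight learning (Uehara et al., 2020).

We enforce balance over time, as in approachability (Blackwell, 1956) and herding (Welling, 2009). Let $\omega$ be the sum of the feature changes on the transitions used so far. To control $\|\omega\|$, the next transition should not increase the score $g=\Phi\omega$ in expectation. We will show that a transition starting at a high *rank* of $g$ nearly has this property, whatever $g$ is.

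### Tournaments

A *tournament* draws a size $N\ge1$, reads $N$ fresh transitions, and keeps the first one that maximizes $g(S)$. Let $m^g$ be the law of the winner's starting state. The selection looks only at starting states, so the winner's action, reward, and next state keep their conditional law.

Call $F(u)=1-\mathbb E(1-u)^N$ the *profile* of the tournament. The winner can lie in a set $U$ only if some contestant does. Hence

$$m^g(U)\le F(d_\mu(U))\quad\text{for all }U,\qquad\text{with equality if }U=\{g>x\}. \tag{4}$$

Define the *drift* $\sigma(F)$ as the smallest $\sigma\ge0$ such that $m^g(P_\pi-I)g\le\sigma\,\mathrm{sp}(g)$ for all $g$. Since

$$m^g(P_\pi-I)g=\int_{\min g}^{\max g}\big[(m^gP_\pi)(g>x)-m^g(g>x)\big]dx, \tag{5}$$

it suffices to bound the integrand.

Fix $U=\{g>x\}$, and let $u=d_\mu(U)$ and $u_y=d_\mu\{s:P_\mu(s,U)>y\}$. Assumption 1, with $\chi(a)$ the probability of entering $U$ from $(s,a)$, gives $P_\pi(s,U)\le L(P_\mu(s,U))$. For any $y_0\in(0,1]$, therefore,

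$$\min\{P_\pi(s,U),L(y_0)\}\le\int_0^{y_0}\rho_*(y)\,\mathbf 1\{P_\mu(s,U)>y\}\,dy .$$

Averaging over $m^g$ and applying (4) gives the first relation below. The second is the stationarity of $d_\mu$.

$$\sum_s m^g(s)\min\{P_\pi(s,U),L(y_0)\}\le\int_0^{y_0}\rho_*(y)F(u_y)\,dy,\qquad \int_0^1u_y\,dy=u. \tag{6}$$

Bounding the drift is now a one-dimensional problem that involves neither the MDP nor the features.

### From excursions to tournament sizes

The average emphatic trace averages uniformly over excursion lengths, and an excursion of length $j$ can multiply a state's weight by up to $C^j$. A tournament of size $C^j$ can do the same. This suggests making $\log N$ roughly uniform.

For $\epsilon\in(0,1)$ and $b\in[0,1/2]$, let $x(u)=\epsilon+(1-\epsilon)u$ and

$$G_b(u)=\frac{\int_\epsilon^{x(u)}t^{b-1}dt}{\int_\epsilon^1t^{b-1}dt}.$$

By the binomial series, $G_b$ is the profile of the size distribution

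$$\Pr(N=k)\ \propto\ \frac{(1-\epsilon)^k}{k}\prod_{i=1}^{k-1}\Big(1-\frac bi\Big),\qquad k\ge1. \tag{7}$$

Set $F_0=G_0$. For $b>0$, let $F_b=1-(1-G_b)^K$, which is the profile of a sum of $K$ independent sizes drawn from (7).

The profile $G_b$ weights transitions by a power of their rank, as in rank-based prioritized replay (Schaul et al., 2016), although our score is different. Tournament selection itself comes from genetic algorithms (Goldberg & Deb, 1991).

For $b=0$, we have $F_0(u)=1+\log x(u)/\log(1/\epsilon)$. Jensen's inequality for the probability measure $\rho_*\,dy$ gives

$$\int_0^1\rho_*\log x(u_y)\,dy=\kappa+\int_{\rho_*>0}\rho_*\log\frac{x(u_y)}{\rho_*}\,dy\le\kappa+\log x(u).$$

With $y_0=1$ in (6), this yields $(m^gP_\pi)(U)\le F_0(u)+\kappa/\log(1/\epsilon)$. This proves part (a) of the next proposition. Part (b) is proved in Appendix B.

**Proposition 1.** *Suppose Assumption 1 holds.*

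*(a) $\sigma(F_0)\le\kappa/\log(1/\epsilon)$.*

*(b) Suppose also that Assumption 2 holds, $0<b\le\zeta$, $\epsilon^b\le1/2$, and $K\ge2C\log(1/\epsilon)/(1-\gamma)$ is even. Then $\sigma(F_b)\le6K\epsilon^b$.*

### The update

Large tournaments consume many transitions, so we play them less often and weight them more, as in randomized multilevel Monte Carlo (Rhee & Glynn, 2015).

In round $t$, draw a size $N_t$ with profile $F$. Set the *emphasis* $M_t=\sqrt{N_t}$ with probability $1/\sqrt{N_t}$. Otherwise set $M_t=0$ and skip the round. If $M_t>0$, hold a tournament of size $N_t$ with score $\Phi\omega_t$, and call its winner $(\phi_t,\rho_t,R_t,\phi_t')$. Tournament replay computes

$$\begin{aligned}\omega_{t+1}&=\omega_t+M_t\rho_t(\phi_t'-\phi_t),\qquad\omega_0=0,\\ \bar R&=\frac1T\sum_{t<T}M_t\rho_tR_t .\end{aligned} \tag{8}$$

Only the current leader of a tournament is stored, so the memory is $O(d)$.

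Round $t$ reads $M_t^2$ transitions, and $\mathbb E[M_t\mid N_t]=1$. Since $1-(1-u)^N\ge Nu/2$ on $[0,1/N]$,

$$\mathbb E M_t^2=\mathbb E\sqrt N\le c,\qquad\text{where } c=\int_0^1F(u)u^{-3/2}du .$$

Given the past, $M_t\rho_t(\phi'_t-\phi_t)^\top$ has mean $m_t(P_\pi-I)\Phi$, where $m_t=m^{\Phi\omega_t}$. Also, $M_t^2\rho_t^2$ has conditional mean at most $Cc$. Because $\mathrm{sp}(\Phi\omega)\le\|\omega\|$,

$$\mathbb E\|\omega_{t+1}\|^2\le\mathbb E\|\omega_t\|^2+2\sigma(F)\,\mathbb E\|\omega_t\|+Cc .$$

Thus $a_t=(\mathbb E\|\omega_t\|^2)^{1/2}$ satisfies $a_{t+1}^2\le(a_t+\sigma(F))^2+Cc$. Induction gives $a_t\le\sigma(F)t+\sqrt{Cct}$.

Next, $\bar R+\theta^\top\omega_T/T$ is the average of the variables $M_t\rho_t\big(R_t+\theta^\top(\phi'_t-\phi_t)\big)$. Their conditional means are given by (3) with $m=m_t$, and their conditional variances are at most $(1+\|\theta\|)^2Cc$. Letting $W$ be the average of the corresponding martingale differences, we have proved the following.

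**Proposition 2.** *If $\rho\le C$, then for every profile $F$ and every $\theta$, Update (8) satisfies*

$$|\bar R-r(\pi)|\le\mathrm{sp}(v_\pi-\Phi\theta)+\|\theta\|\frac{\|\omega_T\|}{T}+|W|,$$

*where*

$$\mathbb EW^2\le(1+\|\theta\|)^2\frac{Cc}{T},\qquad \frac{(\mathbb E\|\omega_T\|^2)^{1/2}}{T}\le\sigma(F)+\sqrt{\frac{Cc}{T}} .$$

### A parameter-free estimator

The imbalance $\|\omega_T\|/T$ is observable, so it can be used to choose the profile. For $n$ larger than an absolute constant, set

$$\ell=\lceil\log n\rceil,\qquad \epsilon=\ell^6/n,\qquad K=2\ell^2,$$

and let $c_b$ be the value of $c$ for $F_b$.

1. For each $b\in\{0,\frac1{2\ell},\frac2{2\ell},\dots,\frac12\}$, run Update (8) with profile $F_b$ for $T_b=\lfloor n/(2c_b)\rfloor$ rounds. All copies read the same stream.
2. With $\omega^b$ the final vector of copy $b$, select the copy that minimizes $D_b=\|\omega^b\|/T_b+\ell\sqrt{c_b/T_b}$.
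3. Let $\hat R$ be its $\bar R$, clipped to $[0,1]$. If any copy needs more than $n$ transitions, let $\hat R=0$.

The estimator does not use $\nu$, $\gamma$, or $B$. Apart from drawing the sizes, which does not involve the data, it needs $O(d\log n)$ memory and $O(d\log n)$ operations per transition. Our main result is proved in Appendix C.

**Theorem 2.** *Suppose the $n$ transitions are independent and Assumption 1 holds. For every $\theta\in\mathbb R^d$:*

*(a) With $o(1)$ depending only on $\nu$ and $n$,*
$$\mathbb E|\hat R-r(\pi)|\le\mathrm{sp}(v_\pi-\Phi\theta)+\frac{\kappa\|\theta\|+o(1)(1+\|\theta\|)}{\log n}.$$

*(b) If Assumption 2 also holds, then with a constant depending only on $\nu$ and $\gamma$,*
$$\mathbb E|\hat R-r(\pi)|\le\mathrm{sp}(v_\pi-\Phi\theta)+O\big((1+\|\theta\|)\,n^{-\zeta}\log^5n\big).$$

*Together with Theorem 1, this shows that the minimax error is $(1+o(1))B\kappa/\log n$ over $\mathcal P(\nu,B)$ and $n^{-\zeta+o(1)}$ over $\mathcal P(\nu,\gamma,B)$.*

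### Trajectories and nonlinear function classes

Suppose the data form one stationary trajectory and the rows of $P_\mu$ are within a fixed $\gamma_\mu<1$ in total variation. Keep every $\ell^2$-th transition. The result is within $n\gamma_\mu^{\ell^2-1}$ in total variation of an independent sample, so the constant in (a) and the exponent in (b) are preserved. The hard problems for Theorem 1(c) have this property. The gap between $\zeta'$ and $\zeta$ therefore holds when both estimators are given the same trajectory.

The method also applies to any finite class $\mathcal V$ of functions with span at most $B$. Let $k=\max\{2,\log|\mathcal V|\}$ and $\phi(s)=(v(s))_{v\in\mathcal V}/(3B)$. These features have diameter at most one in the $k$-norm. Use the score $\Phi J(\omega)$, where $J=\nabla\frac12\|\cdot\|_k^2$, which has span at most $\|\omega\|_k$. We have

$$\|\omega+x\|_k^2\le\|\omega\|_k^2+2J(\omega)^\top x+(k-1)\|x\|_k^2$$

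(Dümbgen et al., 2010). Proposition 2 therefore holds with $\omega$ measured in the $k$-norm, $\theta$ in the dual norm, and $(k-1)C$ in place of $C$. Taking $\theta$ to be $3B$ times a coordinate vector, the proof of Theorem 2(b) gives, under Assumptions 1 and 2, error at most

$$\min_{v\in\mathcal V}\mathrm{sp}(v_\pi-v)+O\big((1+B)\sqrt k\,n^{-\zeta}\log^5n\big).$$

## 5 Differential TD with tournament replay

We now return to the stability of differential TD. Kolter (2011) showed that discounted TD can be stabilized by a reweighting that meets a second-moment constraint. Tournaments enforce the average-reward version of such a constraint online.

Let $\psi(s)$ stack the entries of $\phi(s)$ and $\phi(s)\phi(s)^\top$. In each round, hold a tournament of fixed size $N$ with score $\omega_t^\top\psi$, and update on the winner:

$$\begin{aligned}\theta_{t+1}&=\theta_t+\alpha_t\rho_t\delta_t\phi_t,\\ \bar R_{t+1}&=\bar R_t+\alpha_t\rho_t\eta\delta_t,\\ \delta_t&=R_t-\bar R_t+(\phi'_t-\phi_t)^\top\theta_t,\\ \omega_{t+1}&=\omega_t+\rho_t(\psi'_t-\psi_t)+\xi_t,\qquad \omega_0=0.\end{aligned} \tag{9}$$

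The $\xi_t$ are independent standard Gaussian vectors, included to make the selection ergodic. The first three lines are ordinary off-policy differential TD. The memory is $O(d^2)$.

Define

$$N_0=\max_U\frac{d_\mu(U^c)}{\sum_{s\in U}d_\mu(s)P_\pi(s,U^c)},$$

where $U$ ranges over nonempty proper sets of states. The following theorem is proved in Appendix D.

**Theorem 3.** *Suppose the transitions are independent, $P_\pi$ and $P_\mu$ are irreducible, and $\Phi\theta$ is nonconstant for every $\theta\ne0$. Let $N>N_0$, $\eta>0$, and $\alpha_t=\alpha/(t+1)$ with $\alpha>0$. Then $(\bar R_t,\theta_t)$ in Update (9) converges almost surely to a deterministic limit, and*

$$|\bar R_\infty-r(\pi)|\le\min_\theta\mathrm{sp}(v_\pi-\Phi\theta).$$

*If the right side is zero, then $\Phi\theta_\infty$ equals $v_\pi$ up to a constant.*

In the two-state counterexample of He et al. (2022), $N_0=\max\{0.4/0.36,\ 0.6/0.16\}=3.75$. Keeping the best of four transitions therefore gives convergence to the exact solution, for every nonzero feature scale and every $\eta>0$.

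## 6 Conclusions and future work

We have shown that ranking single transitions can replace products of importance sampling ratios when the features represent the differential value function. With bounded ratios and no state coverage assumption, tournament replay attains the minimax constant for the reward rate without mixing, and the minimax exponent under one-step contraction. On finite irreducible problems with nondegenerate features, large enough tournaments also make differential TD converge.

Several questions remain. Our finite-sample results concern the reward rate only, and we have not optimized their logarithmic factors. The bounds contain the approximation error of the features, which trace-based estimators avoid, so a combination of the two approaches would be valuable. Theorem 3 is asymptotic and requires a problem-dependent tournament size. Finally, we have not evaluated the method empirically.

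## A Proof of Theorem 1

Every construction has one action $a$ for each atom $\rho(a)$ of $\nu$. At all states, $\mu(a)$ is the mass of that atom and $\pi(a)=\rho(a)\mu(a)$. Thus Assumption 1 holds.

Given a set of states $\mathcal G$ and $\Delta\le1/2$, consider the two problems whose rewards are Bernoulli with mean $\frac12\pm\Delta\mathbf 1_{\mathcal G}(S)$. Their reward rates are $\frac12\pm\Delta d_\pi(\mathcal G)$. Their differential value functions are $\pm v$ for a single function $v$. If $\mathrm{sp}(v)\le B$, both are realizable with the common feature $v/B$.

In either data model, the two data laws are within $n\,d_\mu(\mathcal G)$ in total variation. On one of the two problems, every estimator therefore has error at least

$$\big(1-n\,d_\mu(\mathcal G)\big)\,\Delta\,d_\pi(\mathcal G). \tag{10}$$

### Part (a)

The state is a discretized cumulative-sum statistic (Page, 1954). Fix $h\in(0,\kappa)$ and let $X(a)=\lfloor\log\rho(a)/h\rfloor$, with $X(a)=-\infty$ if $\rho(a)=0$. Then

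$$\mathbb E_\mu \exp(hX)\le1,\qquad \mathbb E_\pi X\ge(\kappa-h)/h>0.$$

From $j\in\{0,\dots,k-1\}$, action $a$ leads to $\max\{0,j+X(a)\}$ if this is below $k$. Otherwise it leads into a corridor $\mathcal G$ of $J=\lceil2B\rceil$ states, which is traversed deterministically and exits to state $0$. Both policies induce unichains. Set $\Delta=B/J$.

Under $\mu$, the maximal inequality for nonnegative supermartingales shows that an excursion from $0$ enters the corridor with probability at most $\exp(-hk)$. Hence $d_\mu(\mathcal G)\le J\exp(-hk)$.

Under $\pi$, let $\tau(j)$ be the expected time to enter the corridor from $j$. Monotone coupling gives $\tau(j)\le\tau(0)$. Comparison with the unreflected walk and Wald's identity give $\tau(0)\le(k+\max X)/\mathbb E_\pi X$. By the renewal-reward theorem,

$$\bar g:=\Delta\,d_\pi(\mathcal G)=\frac{B}{\tau(0)+J}.$$

Let $v(s)$ be the expected sum of $\Delta\mathbf 1_{\mathcal G}-\bar g$ from $s$ until the next exit from the corridor. Then $v(j)=B-\bar g(\tau(j)+J)$, and $v=i(\Delta-\bar g)$ at the corridor state with $i$ steps remaining. Since $v(0)=0$, this function solves (1). Its values lie in $[0,B]$.

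Take $k=\lceil\log(n\log n)/h\rceil$. Then (10) is at least $(1-o(1))B(\kappa-h)/\log n$, and $h$ is arbitrary.

### A construction for parts (b) and (c)

The following extends the resetting-chain idea of Hu and Wager (2023) to general policies. Choose $q(a)\in[0,1]$ with $\mathbb E_\pi q=\gamma$. A state is a string of at most $k$ actions. After action $a$, a coin with success probability $q(a)$ is tossed. On success, $a$ is appended, and the oldest action is dropped if the length exceeds $k$. On failure, the string is emptied.

Under $\pi$, every state moves to the empty string with probability $1-\gamma$. So Assumption 2 holds, and $\mathrm{sp}(v)\le\Delta/(1-\gamma)$. The state is a function of the last $k$ actions and coins. A full-length string $x$ has

$$d_\mu(x)=\prod_j\mu(x_j)q(x_j),\qquad d_\pi(x)=\prod_j\pi(x_j)q(x_j).$$

Fix $i\in\{1,2\}$. On the actions with $\pi q>0$, define

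$$w_i=\mu q^i,\qquad \varrho=\frac{\pi q}{w_i},\qquad f_i(t)=\sum_a w_i(a)\varrho(a)^t.$$

Then $f_i$ is convex and $f_i(1)=\gamma$. Suppose $f_i(t)=1$ for some $t>1$. Then $Q=w_i\varrho^t$ is a probability distribution, and $\beta=\mathbb E_Q\log\varrho=f_i'(t)>0$.

Let $\mathcal G$ consist of the length-$k$ strings of these actions with $|\sum_j\log\varrho(x_j)-k\beta|\le k^{2/3}$. Chebyshev's inequality gives $Q^{\otimes k}(\mathcal G)\to1$. Changing measure,

$$w_i^{\otimes k}(\mathcal G)\le \exp\big(-t(k\beta-k^{2/3})\big),\qquad d_\pi(\mathcal G)=\exp\big(-(t-1)k\beta+o(k)\big).$$

Choose the smallest $k$ with $t(k\beta-k^{2/3})\ge\log(2n)$. Then $k=O(\log n)$ and

$$w_i^{\otimes k}(\mathcal G)\le\frac1{2n},\qquad d_\pi(\mathcal G)=n^{-(1-1/t)+o(1)}. \tag{11}$$

### Part (b)

If $p=2$, the claim follows from the $n^{-1/2}$ lower bound for a Bernoulli mean in a one-state MDP.

If $p<2$, then $\Psi(p)=1$. Let $q_*(a)$ be the fraction of the interval $\{y:\rho_*(y)=\rho(a)\}$ that lies in $(0,y_\gamma)$. For $q=q_*$, we have $\mathbb E_\pi q=\gamma$, $f_1=\Psi$, and $w_1^{\otimes k}(\mathcal G)=d_\mu(\mathcal G)$. Apply (11) with $t=p$, and then (10) with $\Delta=\min\{1/2,B(1-\gamma)\}$.

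### Part (c)

We first choose $q\in(0,1)$ so that $f_2(p)=\mathbb E_\mu[q^{2-p}\rho^p]>1$.

If $p=2$, take $q\equiv\gamma$. Then $f_2(2)=\mathbb E_\mu\rho^2>1$.

If $p<2$, take $q=(1-h)q_*+h\gamma$ for small $h>0$. Since $\mathbb E_\mu[q\rho^p]\ge1-h$,

$$f_2(p)\ge1-h+\mathbb E_\mu[(q^{2-p}-q)\rho^p].$$

Every term in the last expectation is nonnegative. Because $\gamma<1$, some action has $\rho>0$ and $q_*<1$. As $h\to0$, its term stays bounded away from zero if $q_*>0$, and it has order $h^{2-p}\gg h$ if $q_*=0$. So $f_2(p)>1$ for small $h$.

In both cases $f_2(t)=1$ for some $t\in(1,p)$. Set $\zeta'=1-1/t<\zeta$, take $\mathcal G$ from (11) with $i=2$, and let $\Delta=\min\{1/(2\sqrt k),B(1-\gamma)\}$.

Compare the problem with mean reward $\frac12$ to the one with mean reward $\frac12+\Delta\mathbf 1_{\mathcal G}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the observations. We also reveal the $k$ actions preceding the trajectory, which can only help the estimator. The likelihood ratio is

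$$\Lambda=\mathbb E_{\text{coins}}\prod_j\big(1+2\Delta(2R_j-1)\mathbf 1_{\mathcal G}(S_j)\big).$$

Let $\tilde S_j$ be generated from the same actions with independent coins. Then

$$\mathbb E_0\Lambda^2=\mathbb E(1+4\Delta^2)^{\sum_jI_j},\qquad I_j=\mathbf 1_{\mathcal G}(S_j)\mathbf 1_{\mathcal G}(\tilde S_j).$$

Each $I_j$ has mean $w_2^{\otimes k}(\mathcal G)\le1/(2n)$. The indicators within one residue class modulo $k$ are independent. Hölder's inequality over the $k$ classes, together with $(1+4\Delta^2)^k\le3$, gives

$$\mathbb E_0\Lambda^2\le(1+1/n)^n\le3.$$

Thus $\mathbb P_1(E)\le\sqrt{3\,\mathbb P_0(E)}$ for every event $E$. Let $E$ be the event that the estimate exceeds the midpoint of the two reward rates. Then either $\mathbb P_0(E)\ge1/12$ or $\mathbb P_1(E^c)\ge1/2$. One of the two errors is therefore at least $\Delta d_\pi(\mathcal G)/24=n^{-\zeta'-o(1)}$. □

## B Proof of Proposition 1(b)

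Use the notation of (6), and put $z=G_b(u)=(x(u)^b-\epsilon^b)/(1-\epsilon^b)$. Let $H(z)=1-(1-z)_+^K$. This function is nondecreasing, concave, and $K$-Lipschitz on $[0,\infty)$. By (4), $m^g(U)=H(z)$.

We bound separately the two parts of

$$P_\pi(s,U)=\min\{P_\pi(s,U),\gamma\}+(P_\pi(s,U)-\gamma)_+ .$$

**The first part.** Since $1/(1-b)\le p$, Hölder's inequality gives

$$\int_0^{y_\gamma}\rho_*\,x(u_y)^b\,dy\le\Psi\Big(\frac1{1-b}\Big)^{1-b}\Big(\int_0^1x(u_y)\,dy\Big)^b\le x(u)^b .$$

Hence

$$\int_0^{y_\gamma}\rho_*\,G_b(u_y)\,dy\le\frac{x(u)^b-\gamma\epsilon^b}{1-\epsilon^b}\le z+2\epsilon^b.$$

Apply (6) with $y_0=y_\gamma$, then Jensen's inequality for $\rho_*\,dy/\gamma$ on $(0,y_\gamma)$, and then the tangent bound for $H$ at $z$:

$$\begin{aligned}\sum_sm^g(s)\min\{P_\pi(s,U),\gamma\}&\le\gamma H(z/\gamma)+2K\epsilon^b\\&\le H(z)-(1-\gamma)\big[H(z)-zH'(z)\big]+2K\epsilon^b .\end{aligned}$$

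The bracket is the probability of at least two successes in $K$ independent trials with success probability $z$. Pair the trials and write $t=Cz^2/(1-\gamma)$. The condition on $K$ gives

$$H(z)-zH'(z)\ge1-(1-z^2)^{K/2}\ge1-\epsilon^{t}\ge\min\{1,t\}-\epsilon .$$

So the first part contributes at most

$$H(z)-\min\{1-\gamma,Cz^2\}+\epsilon+2K\epsilon^b .$$

**The second part.** Assumption 2 gives

$$(P_\pi(s,U)-\gamma)_+\le\min_{s'}P_\pi(s',U)\le(d_\mu P_\pi)(U)\le Cu .$$

Since $2b\le1$, we have $u\le x(u)^{2b}\le(z+\epsilon^b)^2\le z^2+3\epsilon^b$. The second part is also at most $1-\gamma$. It therefore contributes at most $\min\{1-\gamma,Cz^2\}+3C\epsilon^b$.

Adding the two bounds and using $K\ge C\ge1$,

$$(m^gP_\pi)(U)-m^g(U)\le\epsilon+2K\epsilon^b+3C\epsilon^b\le6K\epsilon^b .$$

The claim follows from (5). □

## C Proof of Theorem 2

**Costs.** Since $G_0(u)\le\log(1+u/\epsilon)/\log(1/\epsilon)$ and $\int_0^\infty\log(1+t)\,t^{-3/2}dt<\infty$,

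$$c_0=O\big(1/(\ell\sqrt\epsilon)\big)=O(\sqrt n/\ell^4).$$

The ratio $t^{b-1}/t^{-1}$ is nondecreasing, so $G_b\le G_0$. Thus $F_b\le KG_0$ and $c_b\le Kc_0$. For large $n$, every copy then has $T_b\ge n/(4c_b)$, and hence

$$\sqrt{c_b/T_b}\le2c_b/\sqrt n.$$

If $\epsilon^b\le1/2$, then $G_b(u)\le2\min\{u^b,u\epsilon^{b-1}\}$. Splitting the integral at $u=\epsilon$ gives

$$c_b\le2K\epsilon^{b-1/2}\big(2+\log(1/\epsilon)\big)=O\big(K\epsilon^b\sqrt n/\ell^2\big).$$

**Sample budget.** Consecutive probabilities in (7) have ratio at most $1-\epsilon$. A size drawn from (7) therefore exceeds an integer $j$ with probability at most $(1-\epsilon)^j$. For one copy, the probability that some $N_t$ exceeds $n/\ell^2$ is thus at most $nK\exp(1-\ell^2/2)$.

The variables $\min\{M_t^2,n/\ell^2\}$ are independent, and their sum has mean at most $n/2$. By Chernoff's bound, the sum exceeds $n$ with probability at most $\exp(-\ell^2/6)$.

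A union bound over the $\ell+1$ copies shows that the data run out with probability $o(1/n)$. The error never exceeds one, so we may analyze the copies on an infinite stream at an additive cost of $o(1/n)$.

**Selection.** Let $W_b$ be the noise term of Proposition 2 for copy $b$, and let $Z=\max_b|W_b|/\sqrt{c_b/T_b}$. Then

$$\mathbb EZ^2\le(\ell+1)(1+\|\theta\|)^2C,$$

whatever the dependence between the copies. Clipping cannot increase the error, and the selected copy minimizes $D_b$. So for every $b$ in the grid,

$$|\hat R-r(\pi)|\le\mathrm{sp}(v_\pi-\Phi\theta)+(\|\theta\|+Z/\ell)\,D_b .$$

The Cauchy–Schwarz inequality and Proposition 2 give

$$\mathbb E|\hat R-r(\pi)|\le\mathrm{sp}(v_\pi-\Phi\theta)+\Big(\|\theta\|+(1+\|\theta\|)\frac{\sqrt{C(\ell+1)}}{\ell}\Big)\Big(\sigma(F_b)+\frac{2(\ell+\sqrt C)\,c_b}{\sqrt n}\Big).$$

For (a), take $b=0$. By Proposition 1(a), the last factor is at most

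$$\kappa/\log(1/\epsilon)+O(\ell^{-3})=(1+o(1))\kappa/\log n.$$

For (b), take the largest grid point $b\le\zeta$. The conditions of Proposition 1(b) hold once $n$ exceeds a threshold depending only on $\nu$ and $\gamma$. The last factor is then $O(K\epsilon^b)$. Finally,

$$\epsilon^b\le\epsilon^{\zeta}\,n^{1/(2\ell)}=O(\ell^3n^{-\zeta})$$

and $K=2\ell^2$, which gives the claim. □

## D Proof of Theorem 3

**Negative drift.** Let $U=\{g>x\}$ be nonempty and proper, and let $u=d_\mu(U)\in(0,1)$. Then $m^g(U^c)=(1-u)^N$. A contestant in $U$ wins whenever it is the only one there, so $m^g(s)\ge Nd_\mu(s)(1-u)^{N-1}$ for $s\in U$. Subtracting the flow out of $U$ from the flow into it,

$$(m^gP_\pi)(U)-m^g(U)\le(1-u)^{N-1}\Big[d_\mu(U^c)-N\sum_{s\in U}d_\mu(s)P_\pi(s,U^c)\Big]<0 .$$

There are finitely many sets $U$. By (5), some $c_1>0$ therefore satisfies $m^g(P_\pi-I)g\le-c_1\mathrm{sp}(g)$ for all $g$.

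**Ergodicity.** Let $X_t$ be the orthogonal projection of $\omega_t$ onto the span of the differences $\psi(s)-\psi(s')$. The ranking depends on $\omega_t$ only through $X_t$, so $X_t$ is a Markov chain. On this subspace, $x\mapsto\mathrm{sp}(x^\top\psi)$ is a norm. Hence there are constants $c_2,c_3>0$ with

$$\mathbb E[\|X_{t+1}\|^2\mid X_t]\le\|X_t\|^2-c_2\|X_t\|+c_3. \tag{12}$$

The Gaussian noise makes the transition density bounded below on compact sets. The chain is therefore irreducible, and compact sets are small.

An irreducible chain is positive Harris recurrent if a finite nonnegative function has expected increment at most $-1$ outside a small set, and the function and its expected increment are bounded on that set. Such a chain obeys the strong law for bounded functions from every initial state (Meyn & Tweedie, 2009, Theorems 11.3.4 and 17.1.7). By (12), this applies to $X_t$.

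The time average of the winner's conditional state distribution thus converges almost surely to a deterministic $\bar m$, with $\bar m(s)\ge d_\mu(s)^N>0$. By the martingale strong law, the time average of any bounded function of the winning transition converges to its expectation under $\bar m$ and $\mu$.

**Balance and stability.** It follows that $X_T/T\to\sum_{s,s'}\bar m(s)P_\pi(s,s')(\psi(s')-\psi(s))$ almost surely. By (12), $\mathbb E\|X_T\|^2\le c_3T$, so this limit is zero.

Let $z_t=(\bar R_t,\theta_t^\top)^\top$. Update (9) reads $z_{t+1}=z_t+\alpha_t(b_t-A_tz_t)$, where $A_t$ and $b_t$ are bounded. Their time averages converge to

$$\bar A=\begin{bmatrix}\eta&0^\top\\ \Phi^\top\bar m^\top&\Phi^\top \mathrm{diag}(\bar m)(I-P_\pi)\Phi\end{bmatrix},\qquad \bar b=\begin{bmatrix}\eta\,\bar mr_\pi\\ \Phi^\top \mathrm{diag}(\bar m)\,r_\pi\end{bmatrix}.$$

The upper right block vanishes because the first moments of the features are balanced. For $v=\Phi\theta$, the balance of second moments gives

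$$v^\top \mathrm{diag}(\bar m)(I-P_\pi)v=\frac12\sum_{s,s'}\bar m(s)P_\pi(s,s')\big(v(s)-v(s')\big)^2 .$$

This is positive for $\theta\ne0$, since $v$ is nonconstant and $P_\pi$ is irreducible. So every eigenvalue of $\bar A$ has positive real part.

**Convergence.** Fix a sample path on which the averages converge. Let $z_*=\bar A^{-1}\bar b$ and $x_t=z_t-z_*$. For small $h>0$, consider the block from $t$ to $t'=\lceil t\exp(h)\rceil$. Summation by parts shows that, as $t\to\infty$,

$$\sum_{t\le j<t'}\alpha_jA_j\to\alpha h\bar A,\qquad\sum_{t\le j<t'}\alpha_j(b_j-A_jz_*)\to0 .$$

For large $t$, Grönwall's inequality gives $\|x_j-x_t\|\le O(h)(1+\|x_t\|)$ within the block. Therefore

$$\|x_{t'}-(I-\alpha h\bar A)x_t\|\le\big(O(h^2)+o(1)\big)(1+\|x_t\|).$$

By Lyapunov's theorem, there are a norm and a constant $c_4>0$ such that $\|I-\alpha h\bar A\|\le1-c_4h$ for all small $h$. Iterating over consecutive blocks gives $\limsup_t\|x_t\|=O(h)$. Since $h$ is arbitrary, $z_t\to z_*$.

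**The limit.** The first row of $\bar Az_*=\bar b$ gives $\bar R_\infty=\bar mr_\pi$. Since $\bar m(P_\pi-I)\Phi=0$, equation (3) yields the bias bound. If $v_\pi-\Phi\theta$ is constant, then $(r(\pi),\theta)$ solves $\bar Az=\bar b$ by (1), and so it equals $z_*$. □
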